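# Tight Memory Bounds for Generalized Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy improvement (GPI) turns $\epsilon$-accurate value functions of $n$ policies into one policy that is, at every state, at most $2\epsilon/(1-\gamma)$ worse than the best of them. We determine how far this penalty can be reduced by any method that knows the policies and the reward function, but sees the dynamics only through value estimates with worst-case error $\epsilon$. If the method returns a stochastic controller with $m\le n$ memory states, the smallest penalty it can guarantee is
$$\Big(1-\frac1{\lceil n/m\rceil}\Big)\frac{2\epsilon}{1-\gamma}.$$
This is exact for stationary policies and correct up to an additive $4\epsilon$ in general. Thus $n$ memory states remove the dependence on the horizon, while $n-1$ states leave half of the original penalty. A sparsemax variant of GPI attains the upper bound. On sufficiently large problems, the lower bound holds even if the method adaptively evaluates further policies, exponentially many in the number of states. We also characterize all the policy-by-policy guarantees that a stationary policy can offer, and show that GPI is exactly minimax among deterministic methods with fewer than $n$ memory states and no further evaluations.

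## 1 Introduction

A reinforcement learning (RL) agent that has solved several tasks owns several policies, and on a new task each may be the best choice somewhere. Consider a warehouse robot with one routine for crowded aisles and another for open floor. If it can estimate the return of each routine, it can follow whichever looks better and reconsider after every move. But the estimates are imperfect. Where the routines look alike, the robot may change its mind at every step and lose a little each time.

*Generalized policy improvement* (GPI), the decision rule behind transfer with successor features, comes with a bound on this loss. Given the action-value functions of $n$ policies, each accurate to $\epsilon$, it returns a stationary policy that is nowhere more than $2\epsilon/(1-\gamma)$ below the best of them. Barreto et al. [1], who proved the bound, regard the penalty as an unavoidable effect of approximation, noting that greedy improvement of a single policy incurs it too.

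That comparison concerns one particular rule. An agent with a single policy can keep it and lose nothing. An agent with $n$ policies can commit to the one that looks best at the outset and lose only $2\epsilon$, provided that it remembers its choice.

This suggests two ways of reducing the penalty. First, the agent might remember a little about what it has been doing, without remembering the exact policy. Second, it might evaluate the combined policy, find where it performs badly, and repair it. In this paper we determine what each is worth, assuming that the agent's only access to the dynamics is through value estimates with worst-case error $\epsilon$.

The answer has two parts. The first is a randomized variant of GPI that uses $m$ memory states and multiplies the penalty by $1-1/\lceil n/m\rceil$, up to a term independent of the horizon. The second is a family of environments on which no method does better, even after exponentially many further evaluations. These environments are very large. We therefore also give an example of polynomial size, with two policies and two known start states, in which the stationary policy returned by any such method loses $\Omega(\epsilon/(1-\gamma))$ as $\gamma\to1$.

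## 2 Background and problem formulation

We consider finite Markov decision processes (MDPs) $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards $r(s,a,s')$ and $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. We are given deterministic stationary policies $\pi_1,\dots,\pi_n$, a number $\epsilon>0$, and tables satisfying
$$|\tilde Q^{\pi_i}(s,a)-Q^{\pi_i}(s,a)|\le\epsilon\quad\text{for all }s,a,i.\tag{1}$$
With successor features these tables are $\tilde\psi^{\pi_i}(s,a)^\top\tilde{\mathbf w}$. Let $\tilde V^{\pi_i}(s)=\tilde Q^{\pi_i}(s,\pi_i(s))$.

The GPI policy is $\pi(s)\in\arg\max_a\max_i\tilde Q^{\pi_i}(s,a)$. Theorem 1 of [1] states that $Q^\pi\ge\max_iQ^{\pi_i}-2\epsilon H$. We work with the state-value form,
$$V^\pi(s)\ge\max_iV^{\pi_i}(s)-2\epsilon H.\tag{2}$$
To see (2), put $\Phi=\max_iV^{\pi_i}$. If $j$ attains the maximum defining $\pi(s)$, then $\mathrm E[r+\gamma\Phi(s')\mid s,\pi(s)]\ge Q^{\pi_j}(s,\pi(s))\ge\Phi(s)-2\epsilon$, and iterating gives the claim.

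An *$m$-state controller* $\kappa$ carries a memory $c\in[m]$, initially $1$. In state $s$ it draws an action and its next memory from $\kappa(a,c'\mid s,c)$. Nothing else is carried between steps, so one-state controllers are exactly the stochastic stationary policies. The values of $\kappa$ satisfy
$$Q^\kappa(s,a,c')=\mathrm E[r(s,a,s')+\gamma V^\kappa(s',c')],\qquad V^\kappa(s,c)=\sum_{a,c'}\kappa(a,c'\mid s,c)\,Q^\kappa(s,a,c').$$
Its *loss against $\pi_i$* and its *penalty* are
$$\ell_i(\kappa)=\max_s\big(V^{\pi_i}(s)-V^\kappa(s,1)\big),\qquad\ell(\kappa)=\max_i\ell_i(\kappa).$$

A *rule* is a possibly randomized procedure that returns a controller. It receives $\mathcal S,\mathcal A,r,\gamma,\epsilon$, the policies and the complete tables, but not $P$. Its computation is unrestricted.

A rule may also submit controllers to an *evaluator*, which returns a table within $\epsilon$ of $Q^\kappa$ in every entry. Each submission may depend on earlier answers. The rule has *budget* $J$ if the numbers of memory states of its submissions always sum to at most $J$. For example, budget $J$ allows $J$ rounds of any form of approximate policy iteration that uses only such evaluations. GPI has budget zero.

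An *instance* consists of an MDP, the policies, tables satisfying (1), and an evaluator. We place no bound on the rewards. In our hard instances the expected one-step rewards are at most $4\epsilon$ in magnitude, but a rare transition carries a large cost.

## 3 Sparse policy improvement

We begin with what can be achieved. For a vector of scores $z$, define the distribution
$$\mathrm{sp}(z)_j=\max\Big\{0,\frac{z_j-\tau}{2\epsilon}\Big\},\tag{3}$$
where $\tau$ makes the entries sum to one. This is the sparsemax map [13] at scale $2\epsilon$.

Let $1\le m\le n$ and $k=\lceil n/m\rceil$, and split $[n]$ into nonempty groups $I_1,\dots,I_m$ of size at most $k$. In state $s$ with memory $c$, *sparse GPI* does the following.

1. It forms the candidates $(a_j,i_j)=(\pi_j(s),j)$ for $j\in[n]$, and the GPI candidate $(a_0,i_0)\in\arg\max_{a,i}\tilde Q^{\pi_i}(s,a)$.
2. It gives candidate $j$ the score $z_j=\tilde Q^{\pi_{i_j}}(s,a_j)-h_j$, where $h_j=0$ for $j\in I_c$ and $h_j=4\epsilon/k$ for all other $j$, including $j=0$.
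3. It draws $j\sim\mathrm{sp}(z)$, takes action $a_j$, and remembers the group containing $i_j$.

**Theorem 1 (Sparse GPI).** *Sparse GPI is an $m$-state controller $\kappa$ with*
$$\ell(\kappa)\le2\epsilon H\Big(1-\frac1k\Big)+\frac{4\epsilon}k\,\mathbf 1\{m>1\}.$$
*Moreover, for all $s$ and $c$,*
$$V^\kappa(s,c)\ge\max_{a,i}Q^{\pi_i}(s,a)-2\epsilon H\Big(1-\frac1k\Big)-\frac{4\epsilon}k-2\epsilon.$$

All proofs are in Appendix A. The second inequality shows that the controller keeps the one-step improvement of GPI: it still profits from good actions that none of the given policies takes. Randomization helps even without memory. For two policies it halves the bound (2).

We may not care equally about all the policies. One may be a deployed baseline that we must not fall below, while the others are merely promising. Unequal deductions from the scores give unequal guarantees.

**Theorem 2.** *Suppose that $g\in\mathbb R^n$ satisfies*
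$$q^\top g\ge2\epsilon H\,(1-\|q\|^2)\quad\text{for every probability vector }q\in\mathbb R^n.\tag{4}$$
*Let $\pi$ be the stationary policy that, in state $s$, draws $j$ from $\mathrm{sp}\big((\tilde V^{\pi_i}(s)-g_i)_{i\in[n]}\big)$ and takes action $\pi_j(s)$. Then $\ell_i(\pi)\le g_i$ for every $i$.*

For $n=2$, condition (4) says that $g_1,g_2\ge0$ and $\sqrt{g_1}+\sqrt{g_2}\ge2\sqrt{\epsilon H}$. One can lose at most $\epsilon H$ against both policies, or nothing against one and at most $4\epsilon H$ against the other. We will see that (4) is also necessary.

## 4 Limits of policy improvement

Our lower bounds use environments with $n$ actions, in which $\pi_i$ always takes action $i$. Each state has a hidden label recording the action that led to it, and taking any other action costs almost $2\epsilon$. The label affects action values only through this one charge, so an $\epsilon$-accurate estimate can conceal it. A controller that keeps switching pays the charge at every step.

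The difficulty is to force the switching. A controller might favor some policies over others, change the meaning of its memory from state to state, or use the state itself as a record of its past. We first handle deterministic controllers, where the argument is shortest, and then the general case.

### 4.1 Deterministic controllers

**Theorem 3 (GPI is minimax).** *Let $1\le m<n$ and $\delta>0$. For every deterministic rule of budget zero that returns deterministic $m$-state controllers, there is an instance on which its output satisfies*
$$\ell(\kappa)\ge2\epsilon H-\delta.$$
*With $m=n$, a rule of this kind guarantees $\ell(\kappa)\le4\epsilon$.*

Together with (2), this says that the first $n-1$ memory states bring no worst-case gain to such a rule, and that the next one removes the horizon.

The visible states in the proof are $n$-ary trees, and action $j$ moves to the $j$th subtree. At any tree, a deterministic controller with fewer than $n$ memory states must omit some action altogether. We maintain, for each $j$, a tree at which action $j$ is omitted, and join these trees under a new root. Whichever action the controller takes at the root, it must switch at the next step. The root omits some action too, so it can replace one of our trees, and the construction repeats.

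### 4.2 Stochastic controllers with further evaluations

The preceding argument chooses the labels after seeing the controller. It says nothing about a rule that tosses coins or tests its output. Our main result covers both.

**Theorem 4 (Memory lower bound).** *Fix $n\ge2$, $\gamma$, $\epsilon$ and $\delta>0$. There are a constant $\alpha>0$ and arbitrarily large state spaces $\mathcal S$ with the following property. For every $m\le n$ and every rule of budget at most $e^{\alpha|\mathcal S|}$ that returns $m$-state controllers, there is an instance on $\mathcal S$ such that, with probability at least $1-e^{-\alpha|\mathcal S|}$:*

*(a) the output satisfies*
$$\ell(\kappa)\ge2\epsilon H\Big(1-\frac1{\lceil n/m\rceil}\Big)-\delta;$$

*(b) if $m=1$, then for every probability vector $q$,*
$$\sum_iq_i\,\ell_i(\kappa)\ge2\epsilon H(1-\|q\|^2)-\delta.$$

Part (b) shows that (4) describes exactly the loss vectors that can be guaranteed with a stationary policy. The other bounds are collected below, with $k=\lceil n/m\rceil$. The last three rows hold for any budget that is subexponential in $|\mathcal S|$, including zero.

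| Output of the rule | Smallest guaranteed penalty |
|---|---|
| Deterministic, $m<n$ (deterministic rule, budget zero) | exactly $2\epsilon H$ |
| Stochastic and stationary | exactly $2\epsilon H(1-1/n)$ |
| Stochastic, $1<m<n$ | $2\epsilon H(1-1/k)$, plus at most $4\epsilon/k$ |
| $m=n$ | at most $4\epsilon$ |

For stationary policies, measuring the loss in action values, as in [1], multiplies the first two rows by $\gamma$ (see the end of Section A.3).

Further evaluations fail because a controller chosen without knowledge of the labels behaves almost identically, on average, on all label classes. The evaluator can therefore answer accurately without consulting the labels. The rule can see that its controller performs badly, but it learns nothing that would let it avoid the charge.

These instances fit the transfer setting of [1]. Take the features $\phi=(r,\mathbf 1\{a=1\},\dots,\mathbf 1\{a=n\})$. Then $\pi_i$ is the unique optimal policy of the source task with reward $\mathbf 1\{a=i\}$, and the target task is the first coordinate. The last $n$ coordinates of $\psi^{\pi_i}$ do not depend on the dynamics, so revealing them changes nothing.

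## 5 A small example with two start states

The proof of Theorem 4 uses a number of trees that is doubly exponential in $nH$, so $\alpha$ is tiny. The state at which the loss occurs also depends on the controller. For stationary policies, both features can be removed at the cost of a constant factor.

**Theorem 5.** *Let $\gamma\ge1/2$, $J\ge0$ and $\beta\in(0,1)$. There is a state space of size $O\big(H^5\log((J+1)H/\beta)\big)$, with two designated states $s_1,s_2$ known to the rule, such that the following holds. For every rule of budget $J$ that returns a stochastic stationary policy $\pi$, there is an instance with two actions and two policies on which, with probability at least $1-\beta$,*
$$\frac12\sum_{i=1}^2\big(V^{\pi_i}(s_i)-V^\pi(s_i)\big)\ge\frac{\epsilon H}{16}-3\epsilon.$$

With a single known start state, returning the policy that looks best there loses at most $2\epsilon$. A second start state is thus enough to bring back the horizon. The environment is a corridor that $\pi_1$ crosses from the left and $\pi_2$ crosses from the right. In its interior, a policy that cannot read the labels does not know which way it was going.

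## 6 Related work

The closest work is the GPI theorem of Barreto et al. [1]. Later bounds cover rewards outside the span of the features [2], nonlinear rewards [3] and changes of dynamics [4]. These are upper bounds for the GPI rule, and they retain an approximation term. With exact values, parallel rollout and policy switching [5] already improve on a set of policies. Hussing et al. [6] compete with an approximate version of policy switching using a regression oracle and a given start distribution. We are not aware of an earlier lower bound for this problem that covers all rules and identifies the dependence on memory.

The loss of a greedy policy under approximate values is classical, as are examples showing that the analysis of greedy rules is tight [7, 8]. Scherrer and Lesner [9] remove one factor of the horizon from approximate dynamic programming by using periodic policies. Weisz et al. [10] do so with stationary policies, by changing an action only when the estimated gain exceeds the possible error, and they also prove lower bounds. These results compare with an unknown optimal policy. Our comparison policies are handed to the rule, and the horizon factor disappears once it has enough memory.

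Switching only when the gain exceeds a margin is the hysteresis idea of adaptive and hybrid control [11, 12]. The $n$-state controller in Theorem 3 is a direct use of that idea, and we do not claim it as new. Sparsemax is due to Martins and Astudillo [13], and it arises in RL from Tsallis-entropy regularization [14]. Here it serves as a minimax response to bounded estimation error.

Our lower bounds borrow two further ideas. One is that memoryless policies are limited under partial observability, and that randomization can help them [15]. The other is to hide a random partition from an adaptive algorithm by answering its queries symmetrically, as in the value-oracle lower bounds of Feige, Mirrokni and Vondrák [16]. Our MDPs are fully observed, and it is the tolerance of the evaluator that hides the partition.

## 7 Conclusion

When the dynamics are seen only through $\epsilon$-accurate value estimates, the horizon factor in the GPI theorem can be removed exactly when the controller has at least as many memory states as there are policies. Below that threshold, randomization and memory together save at most a factor of two. Sparse GPI attains the best possible saving up to an additive $4\epsilon$, and subexponentially many further evaluations do not improve on it.

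These are worst-case results about value estimates. They do not apply to an agent that samples enough transitions to learn the model, or whose errors are independent and can be averaged away. It remains open whether the lower bound with further evaluations holds for $1<m<n$ on MDPs of polynomial size, or for a fixed start distribution.

# Supplementary Material

## A Proofs of theoretical results

### A.1 Upper bounds

**Lemma 1.** *Let $y,\tilde y,h$ be vectors with $|\tilde y_j-y_j|\le\epsilon$ for all $j$, and let $p=\mathrm{sp}(\tilde y-h)$. Then, for every $i$,*
$$y_i-p^\top y\le h_i-p^\top h+2\epsilon(1-\|p\|^2).$$

*Proof.* First,
$$y_i-p^\top y=\sum_{j\ne i}p_j(y_i-y_j)\le\tilde y_i-p^\top\tilde y+2\epsilon(1-p_i).$$
By (3), $\tilde y_j-h_j-2\epsilon p_j\le\tau$ for all $j$, with equality when $p_j>0$. Hence $\tilde y_i-2\epsilon p_i\le h_i+\tau$ and $p^\top\tilde y=p^\top h+\tau+2\epsilon\|p\|^2$. Substituting both proves the claim. ∎

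**Proof of Theorem 1.** Let $E$ be the maximum of $V^{\pi_i}(s)-V^\kappa(s,c)$ over all $s$, $c$ and $i\in I_c$. Fix $(s,c)$. Put $y_j=Q^{\pi_{i_j}}(s,a_j)$, let $p$ be the distribution over candidates, and let $t$ be its mass outside $I_c$.

By Cauchy–Schwarz, $\|p\|^2\ge(1-t)^2/k\ge(1-2t)/k$. Since $p^\top h=4\epsilon t/k$, Lemma 1 gives
$$p^\top y\ge y_j-h_j-2\epsilon(1-1/k)\quad\text{for every }j.$$
After candidate $j$ is drawn, the memory is the group of $i_j$, so the expected return is at least $y_j-\gamma E$. Therefore, for every $j$,
$$V^\kappa(s,c)\ge p^\top y-\gamma E\ge y_j-h_j-2\epsilon(1-1/k)-\gamma E.$$
For $j\in I_c$ we have $y_j=V^{\pi_j}(s)$ and $h_j=0$. Thus $E\le2\epsilon(1-1/k)+\gamma E$, and so
$$V^\kappa(s,c)\ge y_j-h_j-2\epsilon H(1-1/k)\quad\text{for every }j.$$
Taking $j\in[n]$ proves the first claim, because these $h_j$ all vanish when $m=1$. Taking $j=0$ proves the second, because $y_0\ge\max_{a,i}Q^{\pi_i}(s,a)-2\epsilon$. ∎

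**Proof of Theorem 2.** Let $E=\max_i(\ell_i(\pi)-g_i)$. Fix $s$, put $y_j=V^{\pi_j}(s)$, and let $p$ be the distribution used at $s$. After $j$ is drawn, the expected return is at least $y_j-\gamma(g_j+E)$. By Lemma 1 with $h=g$, and then (4) with $q=p$,
$$V^{\pi_i}(s)-V^\pi(s)\le g_i-(1-\gamma)p^\top g+2\epsilon(1-\|p\|^2)+\gamma E\le g_i+\gamma E.$$
Hence $E\le\gamma E$, so $E\le0$. ∎

### A.2 Hiding the previous action

From now on $\mathcal A=[n]$ and $\pi_i$ always takes action $i$. Given $\zeta\in(0,\epsilon)$, set
$$\lambda=2(\epsilon-\zeta),\qquad B=4\epsilon H,\qquad\theta=\frac{\zeta}{2HB}.$$

An *arena* is a finite set $X$ with a successor map $f:X\times[n]\to X$ and a bonus $b:X\times[n]\to[-\lambda,2\lambda]$. Its *ideal process* has states $(x,i)\in X\times[n]$. Action $a$ pays $b(x,a)-\lambda\mathbf 1\{a\ne i\}$ and leads to $(f(x,a),a)$.

A controller $\bar\kappa$ for this process is *blind* if it reads $x$ but not $i$. Its values $W$ satisfy
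$$\begin{aligned}U(x,a,c')&=b(x,a)+\gamma W(f(x,a),a,c'),\\ W(x,i,c)&=\sum_{a,c'}\bar\kappa(a,c'\mid x,c)\big[U(x,a,c')-\lambda\mathbf 1\{a\ne i\}\big].\end{aligned}\tag{5}$$
Rewards lie in $[-2\lambda,2\lambda]$, so both $W$ and the bracketed term are at most $B$ in magnitude.

We now build MDPs in which $i$ is hidden. The state space consists of $nN$ *copies* of each $x\in X$ and an absorbing state $\bot$ with reward zero. A *labeling* $\sigma$ gives each copy a label in $[n]$, with exactly $N$ copies of each $x$ receiving each label. In the MDP $M_\sigma$, taking action $a$ at a copy $s$ of $x$ has the following effect.

- With probability $\theta\,\mathbf 1\{a\ne\sigma(s)\}$ the next state is $\bot$.
- Otherwise the next state is uniform among the copies of $f(x,a)$ with label $a$.
- The reward is $r(s,a,s')=b(x,a)-(\lambda/\theta)\mathbf 1\{s'=\bot\}$.

The function $r$ does not depend on $\sigma$. The expected reward is $b(x,a)-\lambda\mathbf 1\{a\ne\sigma(s)\}$, so all values in $M_\sigma$ are at most $B$ in magnitude.

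For a controller $\kappa$ on this state space, let $\bar\kappa(\cdot\mid x,c)$ be the average of $\kappa(\cdot\mid s,c)$ over all copies $s$ of $x$. Let $U$ and $W$ be the ideal values of $\bar\kappa$, which do not depend on $\sigma$. Let $\hat W(x,i,c)$ be the average of $V^\kappa(s,c)$ over the copies of $x$ with label $i$. We call $\kappa$ *typical* for $\sigma$ if, for all arguments and all copies $s$ of $x$,
$$|\hat W(x,i,c)-W(x,i,c)|\le\zeta,\tag{6}$$
$$\big|Q^\kappa(s,a,c')-U(x,a,c')+\lambda\mathbf 1\{a\ne\sigma(s)\}\big|\le\zeta.\tag{7}$$

**Lemma 2.** *Fix an arena and $N\ge1$.*

*(i) Each $\pi_i$ is typical for every $\sigma$, and there are tables $\tilde Q^{\pi_i}$ that satisfy (1) in every $M_\sigma$.*

*(ii) For every rule of budget $J$ that returns $m$-state controllers, there are a labeling $\sigma$ and an evaluator for $M_\sigma$ such that the rule's output, given these tables, is typical except with probability at most*
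$$2n|X|(J+m)\exp\Big(-\frac{N\zeta^2}{128\,\epsilon^2H^4}\Big).\tag{8}$$

*Proof.* For a copy $s$ of $x$, define
$$F_i(s,c)=\sum_{a,c'}\kappa(a,c'\mid s,c)\big[U(x,a,c')-\lambda\mathbf 1\{a\ne i\}\big].$$
This number lies in $[-B,B]$ and does not depend on $\sigma$. By (5), its average over all copies of $x$ is $W(x,i,c)$. Say that $\kappa$ is *balanced* if, for all $(x,i,c)$, its average over the copies with label $i$ is within $\zeta/(2H)$ of $W(x,i,c)$.

We first show that a balanced controller is typical. Let $\Delta=\max|\hat W-W|$. With $d=\mathbf 1\{a\ne\sigma(s)\}$,
$$Q^\kappa(s,a,c')=b(x,a)-\lambda d+\gamma(1-\theta d)\,\hat W(f(x,a),a,c').$$
So the left side of (7) is at most $\gamma\Delta+\theta B$. Averaging over $\kappa(\cdot\mid s,c)$, and then over a label class, gives
$$\Delta\le\gamma\Delta+\theta B+\frac\zeta{2H}=\gamma\Delta+(1-\gamma)\zeta.$$
Hence $\Delta\le\zeta$ and $\gamma\Delta+\theta B\le\zeta$. These are (6) and (7).

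Define the *blind answer* for $\kappa$ to be $U(x,a,c')-\lambda/2$ at the copies of $x$, and zero at $\bot$. It does not depend on $\sigma$. If $\kappa$ is typical, then by (7) its error is at most $\lambda/2+\zeta=\epsilon$. Each given policy acts identically on all copies and is therefore always balanced. This proves (i), with the blind answers as tables.

For (ii), draw $\sigma$ uniformly, so that each label class is a uniform $N$-subset of the copies of its node. Hoeffding's inequality for sampling without replacement [17] states that the mean of $N$ draws from a population in $[-B,B]$ deviates from the population mean by more than $\xi$ with probability at most $2e^{-N\xi^2/(2B^2)}$. Take $\xi=\zeta/(2H)$. A fixed controller with $m'$ memory states is then unbalanced with probability at most
$$2n|X|m'\exp\Big(-\frac{N\zeta^2}{128\,\epsilon^2H^4}\Big).$$

Let the evaluator for $M_\sigma$ return the blind answer whenever that answer is $\epsilon$-accurate, and the exact values otherwise. Fix the rule's coins and consider the run in which it receives only blind answers. The submissions and output of this run do not depend on $\sigma$, and they have at most $J+m$ memory states in total. Except with probability (8), all are balanced. In that event the real run coincides with this one, by induction on the submissions, and its output is typical. Averaging over the coins shows that some $\sigma$ has the required property. ∎

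### A.3 Lower bounds from trees

Let $K\ge1$ be an integer, and let $\eta>0$ be such that $\lambda/\eta$ is an integer. Put $R=\eta\mathbb Z\cap[-\lambda,2\lambda]$ and define the increasing sequence of finite sets
$$X_0=\{o\},\qquad X_t=\{o\}\cup(R\times X_{t-1})^n.$$
At the leaf $o$, set $f(o,a)=o$ and $b(o,a)=0$. At $x=((b_1,x_1),\dots,(b_n,x_n))$, set $f(x,a)=x_a$ and $b(x,a)=b_a$. The *tree arena* is $X=X_{nK}$.

**Proof of Theorem 3.** Use the tree arena with $\eta=\lambda$ and $N=1$, and the tables of Lemma 2(i). The rule's input does not depend on $\sigma$, so neither does its output $\kappa$. Distinguish one copy $x^*$ of each node $x$.

Start with $x_1=\dots=x_n=o$ and repeat the following round. Form $x=((\lambda,x_1),\dots,(\lambda,x_n))$. Since $\kappa$ is deterministic and $m<n$, some action $i$ is not taken at $x^*$ under any memory. Set $\sigma(x^*)=i$ and replace $x_i$ by $x$.

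Stop when some index $i$ has been replaced $K$ times. This takes at most $n(K-1)+1<nK$ rounds, so all nodes lie in $X$. Each new node has the previously created one as a child, so the nodes are distinct. The assigned labels therefore extend to a labeling $\sigma$.

The $j$th child of a constructed node is either $o$ or a constructed node whose distinguished copy has label $j$. From $x_i^*$, the controller thus visits only distinguished copies of constructed nodes until it reaches a copy of $o$ or $\bot$. At each of them its action differs from the label, and its expected reward is $\lambda-\lambda=0$. Later expected rewards are nonpositive. Hence $V^\kappa(x_i^*,1)\le0$.

From the same state, $\pi_i$ visits $K$ constructed states with label $i$, earning $\lambda$ at each and zero afterwards. So $\ell(\kappa)\ge\lambda H(1-\gamma^K)$. This exceeds $2\epsilon H-\delta$ for small $\zeta$ and large $K$.

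For $m=n$, use the following controller. In state $s$ with memory $c$, let $j=c$, unless $\max_i\tilde V^{\pi_i}(s)>\tilde V^{\pi_c}(s)+2\epsilon$, in which case let $j$ be a maximizer. Take action $\pi_j(s)$ and remember $j$. By (1),
$$V^{\pi_j}(s)\ge V^{\pi_c}(s)\quad\text{and}\quad V^{\pi_j}(s)\ge\max_iV^{\pi_i}(s)-4\epsilon.$$
With $E=\max_{s,c}(V^{\pi_c}(s)-V^\kappa(s,c))$, we have $V^\kappa(s,c)\ge V^{\pi_j}(s)-\gamma E$. The first inequality gives $E\le\gamma E$, so $E\le0$. The second then gives $\ell(\kappa)\le4\epsilon$. ∎

For stochastic controllers we choose the bonuses so that they offset differences between the subtrees. Let $v_i(x)$ be the ideal value of $\pi_i$ at $(x,i)$, so that $v_i(x)=b(x,i)+\gamma v_i(f(x,i))$. Put $H_K=(1-\gamma^K)H$.

**Lemma 3.** *Let $W$ be the ideal value function of a blind $m$-state controller on the tree arena, and let $k=\lceil n/m\rceil$.*

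*(a) There are $x\in X_{nK-1}$ and $i\in[n]$ with $v_i(x)-W(x,i,1)\ge\big(\lambda(1-1/k)-\eta\big)H_K$.*

*(b) If $m=1$, then for every probability vector $q$ there is $x\in X_{nK-1}$ with*
$$\sum_iq_i\big(v_i(x)-W(x,i,1)\big)\ge\big(\lambda(1-\|q\|^2)-\eta\big)H_K.$$

*Proof.* An *$i$-certificate* is a pair $(x_i,\omega_i)\in X\times[-2\lambda,0]$ such that $W(x_i,i,c)\le\omega_i$ for all $c$. Its *gap* is $G_i=v_i(x_i)-\omega_i$, which is a lower bound on $v_i(x_i)-W(x_i,i,1)$. For every $i$, the pair $(o,0)$ is an $i$-certificate with gap zero.

Suppose we hold a certificate $(x_j,\omega_j)$ for each $j$, with $x_j\in X_{t-1}$ and $t\le nK$. Given $u\in[-\lambda,0]^n$, the number $u_j-\gamma\omega_j$ lies in $[-\lambda,2\lambda]$. Round it down to $b_j\in R$, and let
$$x=((b_1,x_1),\dots,(b_n,x_n))\in X_t.$$
Let $p_c$ be the controller's action distribution at $x$ with memory $c$. For all $j$ and $c'$ we have $U(x,j,c')\le b_j+\gamma\omega_j\le u_j$. By (5),
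$$W(x,i,c)\le p_c^\top u-\lambda(1-p_c(i)).$$
Let $\omega_i'$ be the maximum of the right side over $c$. It lies in $[-2\lambda,0]$, so $(x,\omega_i')$ is an $i$-certificate for every $i$. Since
$$v_i(x)=b_i+\gamma v_i(x_i)\ge u_i-\eta+\gamma G_i,$$
its gap satisfies
$$G_i'\ge\gamma G_i-\eta+\min_c\big[u_i-p_c^\top u+\lambda(1-p_c(i))\big].\tag{9}$$

For (a), take $u=0$. Each $p_c$ has at most $k-1$ entries greater than $1/k$, and $m(k-1)<n$. So some $i$ has $p_c(i)\le1/k$ for all $c$. For this index, (9) gives
$$G_i'\ge\gamma G_i+\lambda(1-1/k)-\eta.$$
Replace the $i$-certificate by the new one, keep the others, and repeat. Within $n(K-1)+1\le nK-1$ rounds, some index has been replaced $K$ times. Its gap is then at least $(\lambda(1-1/k)-\eta)H_K$.

For (b), take $u=-\lambda q$ and replace all $n$ certificates in every round. There is a single distribution $p$, and it cancels from the weighted sum:
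$$\sum_iq_i\big[u_i-p^\top u+\lambda(1-p(i))\big]=-\lambda\|q\|^2+\lambda p^\top q+\lambda-\lambda p^\top q=\lambda(1-\|q\|^2).$$
Thus $q^\top G'\ge\gamma\,q^\top G+\lambda(1-\|q\|^2)-\eta$. After $K$ rounds all certificates share one node, which proves the claim. ∎

**Proof of Theorem 4.** Choose $\zeta$, then $\eta$ and $K$, so that
$$2\zeta(H+1)+\eta H+2\epsilon H\gamma^K\le\delta.$$
Then, for every $\rho\in[0,1]$,
$$(\lambda\rho-\eta)H_K-2\zeta\ge2\epsilon H\rho-\delta.\tag{10}$$
This fixes the tree arena, and $|\mathcal S|=nN|X|+1$. Let $\alpha_0=\zeta^2/(128\epsilon^2H^4)$ and $\alpha=\alpha_0/(8n|X|)$, so that $\alpha|\mathcal S|\le\alpha_0N/4$. For $J\le e^{\alpha|\mathcal S|}$, $m\le n$ and all large $N$, the probability (8) is at most $e^{-\alpha|\mathcal S|}$.

Take the instance given by Lemma 2, and suppose that the output $\kappa$ is typical. The maximum defining $\ell_i(\kappa)$ is at least the average over any label class. Applying (6) to both $\kappa$ and $\pi_i$ gives
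$$\ell_i(\kappa)\ge v_i(x)-W(x,i,1)-2\zeta\quad\text{for all }x,i,$$
where $W$ belongs to the blind $m$-state controller $\bar\kappa$. Both claims now follow from Lemma 3 and (10). ∎

*Action values.* For a stationary policy $\pi$ we always have $Q^{\pi_i}-Q^\pi\le\gamma\,\ell_i(\pi)$. Conversely, the nodes found in Theorem 3 and Lemma 3(a) lie in $X_{nK-1}$, so each is the $i$th child of some node of $X$. From a copy of that parent with label $i$, action $i$ leads uniformly into the label class on which we bounded the loss. Both lower bounds therefore hold for action values after multiplication by $\gamma$.

### A.4 The corridor

**Proof of Theorem 5.** Take $n=2$, $\zeta=\epsilon/8$ and $L=\lceil H/2\rceil$, so that $\lambda=7\epsilon/4$. The arena is $X=\{0,\dots,L+1\}$, with
$$f(x,1)=\min\{x+1,L+1\},\qquad f(x,2)=\max\{x-1,0\}.$$
Both actions have bonus $\lambda/4$ at $1,\dots,L$ and bonus zero at the two ends. Let $s_1$ be a fixed copy of $0$ and $s_2$ a fixed copy of $L+1$.

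Since $H\ge2$, we have $|X|\le2H$. With $N=\lceil8192H^4\ln(8H(J+1)/\beta)\rceil$, the state space has the stated size, and Lemma 2 gives an instance on which the output $\pi$ is typical with probability at least $1-\beta$. Assume that it is, and let $U$ belong to the blind policy $\bar\pi$. We claim that, for any actions $a_1,a_2$,
$$U(0,a_1)+U(L+1,a_2)\le\lambda L/4.\tag{11}$$

The left side is the total return of two runs of the ideal process, one from each end. They take the prescribed first actions free of charge and then follow $\bar\pi$. All counts below are expected, discounted, and summed over the two runs.

Let $N_x^+$ count the moves from $x$ to $x+1$, and $N_x^-$ the moves from $x$ to $x-1$. Crossings of an edge alternate in direction. The net discounted number of rightward crossings thus lies in $[0,1]$ for the run from the left and in $[-1,0]$ for the run from the right. Hence
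$$|N_x^+-N_{x+1}^-|\le1\quad\text{for }0\le x\le L.\tag{12}$$

Fix an interior node $x$ and let $p=\bar\pi(1\mid x)$. The counts of arrivals from the left and right are $A=\gamma N_{x-1}^+$ and $A'=\gamma N_{x+1}^-$. The count of visits is $\nu=A+A'$, and the count of switches at $x$ is $D=A(1-p)+A'p$.

Suppose that $A\ge A'$; the other case is symmetric. Then $D\ge A'$ and $\nu(1-p)\le2A(1-p)\le2D$. By (12) and $\gamma\ge1/2$,
$$\nu p=N_x^+\le1+A'/\gamma\le1+2D.$$
So $\nu\le1+4D$, and the reward collected at $x$ is $\lambda\nu/4-\lambda D\le\lambda/4$. The ends contribute nothing positive. Summing over the interior proves (11).

By (7) and (11),
$$V^\pi(s_1)+V^\pi(s_2)\le\lambda L/4+2\zeta.$$
Each given policy crosses the corridor from its own end, so (7) also gives
$$V^{\pi_i}(s_i)\ge\frac\lambda4\,\gamma H(1-\gamma^L)-\lambda-\zeta.$$
Finally, $\gamma H=H-1$, $\;1-\gamma^L\ge1-e^{-1/2}>0.393$ and $L\le H/2+1$. Therefore $\gamma H(1-\gamma^L)-L/2\ge H/7-1$. Since $\lambda+2\zeta=2\epsilon$, the average loss at the two start states is at least
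$$\frac{7\epsilon}{16}\Big(\frac H7-1\Big)-2\epsilon\ \ge\ \frac{\epsilon H}{16}-3\epsilon.\qquad∎$$
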